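# Minimax Duality for MIMO Interference Networks with Convex Constraints: Exact with Time Sharing, Sharp Gaps without It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dotzler, Riemensberger and Utschick stated that a Gaussian MIMO interference network and its dual, with interference treated as noise, have the same minimax weighted sum rate under linear conic constraints. We show that this fails already for two single-antenna links, and we prove a duality that holds for every network. The noise covariances may range over any compact convex sets that contain a positive definite element, and the transmit constraint of each network is the antiblocker of the noise set of the other. If the transmitters share time against constant noise, both problems have saddle points with the same value, and optimization variables and Lagrangian multipliers exchange roles. Without time sharing, we prove the duality under a convexity condition on just one of the two networks, and show that the condition is necessary for duality on open sets of noise covariances. In general, the uplink sum rate exceeds the downlink sum rate by at most $\max_{\alpha\in\{1,\dots,n\}}\alpha\log(n/\alpha)\le n/e$ nats, where $n$ is the total number of downlink transmit antennas. This bound is best possible for every $n$.

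**Keywords:** MIMO; interference network; duality; time sharing; antiblocker

## 1. Introduction

Network dualities relate an optimization problem in one network to a problem in the network with flipped channels. The best known example connects the broadcast channel (BC) and the multiple access channel (MAC) under a sum-power constraint [2,3]. Yu [4] derived its sum-rate version from a minimax problem. For the BC, there are extensions to per-antenna constraints [5], to several linear constraints or a convex one [6], and to several conic constraints [7]. Recently, Shen and Yu [8] gave a Lagrangian derivation for the whole BC capacity region, and Shen et al. [9] treated singular least favorable noise.

For general interference networks, Liu et al. [10] proved a rate duality for fixed noise and one linear constraint, and described the solutions by polite water-filling. Multiple linear constraints are studied in [11,12].

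The most general statement we know of is Theorem 1 of Dotzler, Riemensberger and Utschick [1]. For the weighted sum rates $W_D$ of the downlink and $W_U$ of the uplink, it asserts the equality of

$$C_D=\inf_{0\preceq R\preceq B+Y^\perp,\ Y^\perp\in\mathcal Y^\perp}\ \ \sup_{0\preceq Q\preceq C+Z,\ Z\in\mathcal Z}W_D(R,Q),\tag{1}$$

$$C_U=\inf_{0\preceq \Omega\preceq C+Z^\perp,\ Z^\perp\in\mathcal Z^\perp}\ \ \sup_{0\preceq \Sigma\preceq B+Y,\ Y\in\mathcal Y}W_U(\Omega,\Sigma).\tag{2}$$

Here $\mathbb RB,\mathcal Y,\mathcal Y^\perp$ and $\mathbb RC,\mathcal Z,\mathcal Z^\perp$ are orthogonal decompositions of the spaces of Hermitian matrix tuples, and $B$ and $C$ have equal norm. Four further conditions, (C1)–(C4), hold whenever $B,C\succ0$. The theorem also asserts that the variables of each problem are Lagrangian multipliers of the other.

In this generality the statement is false. Section 4.1.1 gives two scalar links with $C_D=\log(9/4)$ and $C_U=\log3$. We therefore ask which duality holds for all networks, when it holds in its original form, and how large the discrepancy can be.

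Our contributions answer these questions for all compact convex noise sets that contain a positive definite element. This allows general convex transmit constraints, which were left open in [1, Section 5.7].

- With time sharing, the duality and the exchange of variables and multipliers hold for every network, even if the least favorable noise is singular (Theorem 1).
- Without time sharing, the duality holds if the single-constraint problems of one of the two networks have convex solution sets. This condition has a converse. Moreover, every network with positive weights, nonzero direct channels and a nonzero cross channel violates the duality for some constraints (Theorem 2).
- The gap is bounded by constants that do not depend on the channel gains, and these constants are optimal (Theorem 3).

We build on two known ideas. One is the single-constraint duality of [10], with its multiplier interpretation [1,8,12]. The other is that time sharing closes Lagrangian duality gaps in spectrum optimization [13,14].

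Section 2 contains the model and Section 3 the theorems. Section 4 compares them with earlier work and derives consequences. The proofs follow in Section 5 and the appendices.

As for notation, capital letters denote matrices or $K$-tuples of matrices. Order relations, inverses and square roots of tuples are taken componentwise, and $\langle A,X\rangle=\sum_k\operatorname{tr}(A_kX_k)$. The determinant is $|\cdot|$, logarithms are natural, and $\log^+=\max\{\log,0\}$.

## 2. System Model

The network has $K$ links. Link $k$ has $N_k$ transmit antennas and $M_k$ receive antennas, and $H_{ki}\in\mathbb C^{M_k\times N_i}$ is the channel from transmitter $i$ to receiver $k$. Let $d_k=\operatorname{rank}H_{kk}$. Signals are proper Gaussian, and interference is treated as noise. Canceled interference is represented by a zero cross channel.

The downlink has noise covariances $R$ and transmit covariances $Q$. The uplink has flipped channels, noise covariances $\Omega$ and transmit covariances $\Sigma$. For $R,\Omega\succ0$, put

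$$S_k=R_k+\sum_{i\ne k}H_{ki}Q_iH_{ki}^H,\qquad \Psi_k=\Omega_k+\sum_{i\ne k}H_{ik}^H\Sigma_iH_{ik},\tag{3}$$

$$r_k^D(R,Q)=\log|I+S_k^{-1}H_{kk}Q_kH_{kk}^H|,\qquad r_k^U(\Omega,\Sigma)=\log|I+\Psi_k^{-1}H_{kk}^H\Sigma_kH_{kk}|.\tag{4}$$

For singular noise, we add $\epsilon I$ and take the increasing limit as $\epsilon\downarrow0$, which may be infinite. The utilities are $W_D=\sum_kw_kr_k^D$ and $W_U=\sum_kw_kr_k^U$, with $w_k\ge0$ and $0\cdot\infty=0$. We assume that $w_kH_{kk}\ne0$ for some $k$, as otherwise both utilities vanish.

The following properties and their uplink versions are used throughout.

**(P1)** Each rate is lower semicontinuous in $(R,Q)$, smooth where $R\succ0$, and invariant under joint scaling of $R$ and $Q$. It is nonincreasing in $R$. It is also convex in $R$, because $\log|S+A|-\log|S|$ is convex in $S\succ0$ for $A\succeq0$ [15].

**(P2)** For $t\ge1$, we have $W_D(R/t,Q)=W_D(R,tQ)\le tW_D(R,Q)$. Indeed, scaling $Q$ up increases $S_k$, and $\log(1+tx)\le t\log(1+x)$.

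**(P3)** If $R\succeq\delta I$, then $W_D(R,Q)\le c_0\log(1+c_0\langle I,Q\rangle/\delta)$, where $c_0$ depends only on the channels and weights. Moreover, activating a single link gives a $Q^0$ with $W_D(R,tQ^0)\to\infty$ as $t\to\infty$, uniformly for bounded $R$.

### 2.1. Convex Constraints

A set $\mathcal X$ of positive semidefinite tuples is *admissible* if it is compact and convex and contains a positive definite tuple. Its antiblocker [16,17] is

$$\mathcal X^\sharp=\{A\succeq0:\ \langle A,X\rangle\le1\ \ \forall X\in\mathcal X\}.\tag{5}$$

This set is again admissible. It is also *down-closed*: if $0\preceq A'\preceq A\in\mathcal X^\sharp$, then $A'\in\mathcal X^\sharp$.

For admissible sets $\mathcal R$ and $\mathcal O$ of downlink and uplink noise covariances, define

$$C_D=\inf_{R\in\mathcal R}\sup_{Q\in\mathcal O^\sharp}W_D(R,Q),\qquad C_U=\inf_{\Omega\in\mathcal O}\sup_{\Sigma\in\mathcal R^\sharp}W_U(\Omega,\Sigma).\tag{6}$$

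Fix positive definite $R^0\in\mathcal R$ and $\Omega^0\in\mathcal O$. By (P1) and (P2), replacing $R$ by $(1-\epsilon)R+\epsilon R^0$ increases the utility by at most the factor $1/(1-\epsilon)$. Hence the infima here and in (7) below may be restricted to positive definite noise.

Every admissible down-closed transmit set $\mathcal Q$ occurs in (6), with $\mathcal O=\mathcal Q^\sharp$. To see this, separate any $Q\succeq0$ outside $\mathcal Q$ from the closed convex set $\mathcal Q-\{A:A\succeq0\}$. The separating functional is positive semidefinite, and normalizing it shows that $Q\notin\mathcal Q^{\sharp\sharp}$. This is the second antiblocker theorem; see [17].

#### 2.1.1. Relationship to Linear Conic Constraints

Let $\mathcal L(B,\mathcal Y)=\{X:0\preceq X\preceq B+Y\text{ for some }Y\in\mathcal Y\}$.

**Lemma 1.** *Let $\mathbb RB,\mathcal Y,\mathcal Y^\perp$ be an orthogonal decomposition of the Hermitian tuples. Suppose that $B+\mathcal Y$ and $B+\mathcal Y^\perp$ both contain positive definite tuples, as they do if $B\succ0$. Then $\mathcal L(B,\mathcal Y)$ and $\mathcal L(B,\mathcal Y^\perp)$ are admissible, and*

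$$\mathcal L(B,\mathcal Y)=\langle B,B\rangle\,\mathcal L(B,\mathcal Y^\perp)^\sharp .$$

**Proof.** The proof is given in Appendix A. ∎

Suppose that both decompositions in (1) and (2) meet this hypothesis. Take $\mathcal R=\mathcal L(B,\mathcal Y^\perp)$ and $\mathcal O=\mathcal L(C,\mathcal Z^\perp)/\langle C,C\rangle$. If $B$ and $C$ have equal norm, Lemma 1 and scale invariance turn (6) into (1) and (2). Otherwise, (6) is the rescaled pair of [1, Lemma 3].

#### 2.1.2. Examples

Fixed downlink noise, $\mathcal R=\{B\}$, gives the uplink power constraint $\langle B,\Sigma\rangle\le1$.

A shaping constraint $Q\preceq C$ with $C\succ0$ corresponds to $\mathcal O=\{\Omega\succeq0:\langle C,\Omega\rangle\le1\}$.

A constraint $\sum_kQ_k\in\mathcal Q'$, with $\mathcal Q'$ admissible and down-closed, corresponds to $\mathcal O=\{(\Omega',\dots,\Omega'):\Omega'\in\mathcal Q'^\sharp\}$.

### 2.2. Time Sharing

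A *schedule* $\mu=(t_j,Q^j)_j$ consists of finitely many slots, with lengths $t_j>0$ that sum to one and covariances $Q^j\succeq0$. Its mean is $\bar\mu=\sum_jt_jQ^j$, and its utility is $W_D(R,\mu)=\sum_jt_jW_D(R,Q^j)$. The noise is the same in all slots, and the transmit constraint applies to the mean:

$$\bar C_D=\inf_{R\in\mathcal R}\ \sup_{\mu:\,\bar\mu\in\mathcal O^\sharp}W_D(R,\mu),\qquad \bar C_U=\inf_{\Omega\in\mathcal O}\ \sup_{\nu:\,\bar\nu\in\mathcal R^\sharp}W_U(\Omega,\nu).\tag{7}$$

## 3. Minimax Duality with Convex Constraints

**Theorem 1.** *For every network and all admissible $\mathcal R$ and $\mathcal O$,*

$$\bar C_D=\bar C_U=:\bar C<\infty .$$

*Furthermore, there are $R^*\in\mathcal R$, $\Omega^*\in\mathcal O$, $\gamma>0$, and schedules $\mu=(t_j,Q^j)_j$ and $\nu=(t_j,\Sigma^j)_j$ with means $Q^*\in\mathcal O^\sharp$ and $\Sigma^*\in\mathcal R^\sharp$, such that for all $R,Q,\Omega,\Sigma\succeq0$,*

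$$W_D(R^*,Q)-\gamma(\langle\Omega^*,Q\rangle-1)\ \le\ \bar C\ \le\ W_D(R,\mu)+\gamma(\langle\Sigma^*,R\rangle-1),\tag{8}$$

$$W_U(\Omega^*,\Sigma)-\gamma(\langle R^*,\Sigma\rangle-1)\ \le\ \bar C\ \le\ W_U(\Omega,\nu)+\gamma(\langle Q^*,\Omega\rangle-1).\tag{9}$$

*The pairs $(R^*,\mu)$ and $(\Omega^*,\nu)$ are saddle points of (7). They use at most $1+\sum_k(M_k^2+N_k^2)$ slots, and $r_k^D(R^*,Q^j)=r_k^U(\Omega^*,\Sigma^j)$ for every slot $j$ and every link with $w_k>0$.*

**Remark 1.** Inequality (8) says that $\gamma\Omega^*$ is a global Lagrangian multiplier for the downlink transmit constraint, and that $\gamma\Sigma^*$ is one for the downlink noise constraint. In (9), $\gamma R^*$ and $\gamma Q^*$ play these roles for the uplink. The tuples $R^*$ and $\Omega^*$ may be singular.

For $R,\Omega\succ0$, let $\mathcal M_D(R,\Omega)$ and $\mathcal M_U(R,\Omega)$ be the solution sets of the single-constraint problems

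$$\max_{Q\succeq0,\ \langle\Omega,Q\rangle\le1}W_D(R,Q),\qquad \max_{\Sigma\succeq0,\ \langle R,\Sigma\rangle\le1}W_U(\Omega,\Sigma).\tag{10}$$

**Theorem 2.**

*(a) Let $\mathcal R$ and $\mathcal O$ be admissible. Suppose that $\mathcal M_D(R,\Omega)$ is convex for all positive definite $R\in\mathcal R$ and $\Omega\in\mathcal O$, or that $\mathcal M_U(R,\Omega)$ is convex for all these pairs. Then $C_D=C_U$. The problems (6) have saddle points $(R^*,Q^*)$ and $(\Omega^*,\Sigma^*)$, and there is a $\gamma>0$ such that*

$$\frac{W_D(R^*,Q)}{\max\{1,\langle\Omega^*,Q\rangle\}}\ \le\ C_D\ \le\ W_D(R,Q^*)+\gamma(\langle\Sigma^*,R\rangle-1)\qquad\forall R,Q\succeq0,\tag{11}$$

*together with the corresponding uplink inequalities.*

*(b) Conversely, let $\mathcal U$ and $\mathcal V$ be open sets of positive definite tuples. If $C_D=C_U$ for all admissible $\mathcal R\subset\mathcal U$ and $\mathcal O\subset\mathcal V$, then $\mathcal M_D(R,\Omega)$ and $\mathcal M_U(R,\Omega)$ are convex for all $(R,\Omega)\in\mathcal U\times\mathcal V$.*

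*(c) Suppose that $w_kH_{kk}\ne0$ for all $k$. Then $C_D=C_U$ for all admissible sets if and only if all cross channels vanish. Otherwise, $C_D<C_U$ for some fixed noise $B\succ0$ and shaping constraint $Q\preceq C$ with $C\succ0$.*

To quantify the gap, let $g(N,0)=0$ and

$$g(N,d)=\max_{0<x\le d}x\log\frac Nx=\begin{cases}N/e,&N\le ed,\\ d\log(N/d),&N\ge ed,\end{cases}\qquad h(n)=\max_{\alpha\in\{1,\dots,n\}}\alpha\log\frac n\alpha .$$

**Theorem 3.** *Let $\mathcal R$ and $\mathcal O$ be admissible.*

*(a) For every network, $0\le\bar C-C_D\le\sum_kw_kg(N_k,d_k)$ and $0\le\bar C-C_U\le\sum_kw_kg(M_k,d_k)$. Consequently,*

$$-\sum_kw_kg(M_k,d_k)\ \le\ C_U-C_D\ \le\ \sum_kw_kg(N_k,d_k).\tag{12}$$

*(b) For unit weights and $n=\sum_kN_k$, we have $C_U\le C_D+h(n)$ and $C_U\le nC_D$.*

*(c) The constants are optimal for unit weights, already for fixed downlink noise and shaping constraints. Over networks of $n$ single-antenna links,*

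$$\sup\,(C_U-C_D)=h(n),\qquad \sup\,C_U/C_D=n .$$

*For $1\le d\le\min\{M,N\}$, over networks of any size $K$ with $N_k=N$, $M_k=M$ and $d_k\le d$,*

$$\sup\,(C_U-C_D)/K=g(N,d).$$

**Remark 2.** Parts (b) and (c) also hold with the two networks interchanged.

**Remark 3.** Conditions (C1)–(C4) of [1] also permit some degenerate constraint sets that contain no positive definite tuple. Our theorems do not cover those.

## 4. Applications

We discuss consequences first and postpone the proofs of the theorems to Section 5.

### 4.1. Relationship to Existing Work

#### 4.1.1. The Duality with Linear Conic Constraints

Take two single-antenna links with all four channel coefficients and both weights equal to one. Let

$$B=C=(1,1),\qquad \mathcal Y^\perp=\mathcal Z=\{0\},\qquad \mathcal Y=\mathcal Z^\perp=\{(x,-x):x\in\mathbb R\}.$$

All hypotheses of [1, Theorem 1] hold. With unit noise and powers $q_1,q_2$, the utility of either network is $\log\phi(q_1,q_2)$, where

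$$\phi(q_1,q_2)=\frac{(1+q_1+q_2)^2}{(1+q_1)(1+q_2)}\le1+q_1+q_2 .$$

In the downlink, the least favorable noise is $B$, and $q\in[0,1]^2$. As $\phi$ is convex in each variable, its maximum is at a corner. The corner values are $1,2,2,9/4$.

In the uplink, the noise powers and the transmit powers each sum to at most $2$. Some link has noise at most $1$, and giving it all the power achieves at least $\log3$. Against unit noise, the bound on $\phi$ allows no more. Hence

$$C_D=\log\tfrac94<\log3=C_U .$$

The proof in [1, Section 5.4] assumes that a minimax solution is stationary in the noise and transmit covariances at once. Here the minimizer $\Omega=(1,1)$ has two best responses, $(2,0)$ and $(0,2)$. It is stationary for their equal mixture, but for neither alone. Theorem 1 keeps this mixture as a schedule.

Interchanging the two networks gives a counterexample whose downlink is a BC with linear precoding and a sum-power constraint.

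#### 4.1.2. Single Links and the BC-MAC Duality

If $W_U$ is concave in $\Sigma$ for all positive definite $\Omega\in\mathcal O$, then $\mathcal M_U$ is convex and $\bar C_U=C_U$. Theorems 1 and 2(a) then give

$$C_D=C_U=\bar C .\tag{13}$$

This applies to $K=1$, the setting of [4].

It also applies to the BC with interference presubtraction in the order of the weights. Let $w_1\ge\dots\ge w_K$ and $w_{K+1}=0$, and let $H_{ik}=H_i$ for $i\le k$ and $H_{ik}=0$ for $i>k$. A constraint on $\sum_kQ_k$ makes all $\Omega_k$ equal to one matrix $\Omega'$. Then

$$W_U=\sum_k(w_k-w_{k+1})\log\Big|I+\Omega'^{-1}\sum_{i\le k}H_i^H\Sigma_iH_i\Big|$$

is concave. Thus the identity of [1] is valid in these cases, and it extends to every admissible noise set and every admissible down-closed constraint on $\sum_kQ_k$.

### 4.2. Novel Results

#### 4.2.1. Worst-Case Rate Regions

For $R\succ0$, let $\mathcal A_D(R)$ be the closure of the set of nonnegative vectors dominated by the average rate vector of a schedule with mean in $\mathcal O^\sharp$. Define $\mathcal A_U(\Omega)$ likewise.

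**Corollary 1.** *For admissible $\mathcal R$ and $\mathcal O$,*

$$\bigcap_{R\in\mathcal R,\ R\succ0}\mathcal A_D(R)=\bigcap_{\Omega\in\mathcal O,\ \Omega\succ0}\mathcal A_U(\Omega).$$

**Proof.** Each region is closed, convex and down-closed, so it is determined by its support function at nonnegative weights. The left side is therefore $\{r\ge0:\sum_kw_kr_k\le\bar C_D(w)\ \forall w\ge0\}$. The right side is the same set with $\bar C_U$, and Theorem 1 applies. ∎

#### 4.2.2. Symbol Extensions

The $\ell$-fold extension has channels $I_\ell\otimes H_{ki}$ and noise covariances $I_\ell\otimes R_k$ with $R\in\mathcal R$. The average of the $\ell$ diagonal blocks of the transmit tuple must lie in $\mathcal O^\sharp$. The uplink is extended in the same way. Let $C_D^{(\ell)}$ and $C_U^{(\ell)}$ be the minimax values without schedules.

**Corollary 2.** *For admissible $\mathcal R$ and $\mathcal O$, the sequences $C_D^{(\ell)}/\ell$ and $C_U^{(\ell)}/\ell$ converge to the same finite limit.*

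**Proof.** Up to joint scaling, the extension is (6) with the noise sets $\ell^{-1/2}I_\ell\otimes\mathcal R$ and $\ell^{-1/2}I_\ell\otimes\mathcal O$. Theorem 1 gives a common upper bound $\bar C^{(\ell)}$ and a schedule $(t_j,Q^j)_j$ that achieves at least $\bar C^{(\ell)}$ against every feasible noise.

In the $m$-fold extension, place $\lfloor t_jm/\ell\rfloor$ copies of each $Q^j$ on the block diagonal, and fill the rest with zeros. This is feasible, so $\liminf_mC_D^{(m)}/m\ge\bar C^{(\ell)}/\ell$. The same holds in the uplink. Both sequences therefore converge to $\sup_\ell\bar C^{(\ell)}/\ell$, which is finite because $\log|I+X|\le\operatorname{tr}X$ for $X\succeq0$. ∎

#### 4.2.3. Networks with Degraded Interference

**Corollary 3.** *Let $\mathcal R$ and $\mathcal O$ be admissible, and let $\mathcal J$ be the set of links $k$ with $H_{ik}\ne0$ for some $i\ne k$. Suppose that for each $k\in\mathcal J$ there are a link $\pi(k)$ and a matrix $G_k$ with*

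$$H_{ik}=H_{i\pi(k)}G_k\ \ (i\ne k),\qquad H_{k\pi(k)}G_k=0,\qquad \Omega_k\succeq G_k^H\Omega_{\pi(k)}G_k\ \ \forall\Omega\in\mathcal O .$$

*If $w_l\ge\sum_{k\in\mathcal J:\,\pi(k)=l}w_k$ for all $l$, then (13) holds.*

**Proof.** Fix a positive definite $\Omega\in\mathcal O$, and put $\Theta_l=\Omega_l+\sum_iH_{il}^H\Sigma_iH_{il}$. For $k\in\mathcal J$ we have $\Psi_k=G_k^H\Theta_{\pi(k)}G_k+\Delta_k$, where $\Delta_k\succeq0$ does not depend on $\Sigma$. Up to a constant,

$$W_U=\sum_l\Big(w_l-\sum_{k\in\mathcal J:\,\pi(k)=l}w_k\Big)\log|\Theta_l|+\sum_{k\in\mathcal J}w_k\big(\log|\Theta_{\pi(k)}|-\log|\Psi_k|\big).$$

For $\Delta\succ0$,

$$\log|\Theta|-\log|G^H\Theta G+\Delta|=\log|(\Theta^{-1}+G\Delta^{-1}G^H)^{-1}|-\log|\Delta| .$$

This is concave in $\Theta$ by the matrix concavity of the parallel sum, and singular $\Delta$ follows by a limit. So $W_U$ is concave in $\Sigma$. ∎

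The BC above is the case $\pi(k)=k-1$ and $G_k=I$. The choice $\pi(k)=1$ covers networks in which only receiver 1 sees interference, under the stated conditions on channels, weights and $\mathcal O$.

## 5. Proof of the Theorems

### 5.1. Optimality Conditions for a Single Constraint

Lemmas 2 and 3 are forms of the duality and polite water-filling of [10]; see also [1,12], and [8] for the same algebra in the BC. We include short proofs. Both lemmas also hold with the networks interchanged. Let $\kappa=\sum_kw_kM_k$.

**Lemma 2.** *Let $R,\Omega\succ0$, $\gamma>0$ and $Q\succeq0$ satisfy*

$$(\gamma\Omega_k-\nabla_{Q_k}W_D(R,Q))\,Q_k=0\qquad\forall k.\tag{14}$$

*Put $\Sigma=-\gamma^{-1}\nabla_RW_D(R,Q)$ and $\rho=W_D(R,Q)+\gamma\langle\Omega,Q\rangle$. Then $\Sigma\succeq0$,*

$$r_k^U(\Omega,\Sigma)=r_k^D(R,Q)\ \ \forall k,\qquad \gamma\langle R,\Sigma\rangle=\gamma\langle\Omega,Q\rangle\le\kappa,\tag{15}$$

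*and, for all $R',\Omega'\succeq0$,*

$$W_D(R',Q)+\gamma\langle\Sigma,R'\rangle\ge\rho,\qquad W_U(\Omega',\Sigma)+\gamma\langle Q,\Omega'\rangle\ge\rho.\tag{16}$$

**Proof.** After dividing the weights by $\gamma$, we may assume $\gamma=1$. With $T_k=S_k+H_{kk}Q_kH_{kk}^H$, differentiation gives

$$\Sigma_k=w_k(S_k^{-1}-T_k^{-1})\succeq0,\qquad \nabla_{Q_k}W_D=w_kH_{kk}^HT_k^{-1}H_{kk}-\sum_{i\ne k}H_{ik}^H\Sigma_iH_{ik}.$$

Fix a link, drop its index, and let $A=H^HS^{-1}H$. Condition (14) reads $\Psi Q=wH^HT^{-1}HQ$. Its adjoint and the identity $\Sigma=wS^{-1}HQH^HT^{-1}$ give

$$H^H\Sigma H=AQ\Psi,\qquad\text{hence}\qquad\Psi+H^H\Sigma H=(I+AQ)\Psi .$$

Taking determinants shows that the rates agree. Since $(I+AQ)^{-1}A=H^HT^{-1}H$, we also have

$$w\big(\Psi^{-1}-(\Psi+H^H\Sigma H)^{-1}\big)=w\Psi^{-1}(I+AQ)^{-1}AQ=Q .$$

In terms of tuples, this says $Q=-\nabla_\Omega W_U(\Omega,\Sigma)$.

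Scale invariance yields Euler's identity

$$\langle\nabla_RW_D,R\rangle+\langle\nabla_QW_D,Q\rangle=0.\tag{17}$$

Together with (14), it gives $\langle R,\Sigma\rangle=\langle\Omega,Q\rangle$. Moreover, $\operatorname{tr}(R_k\Sigma_k)\le w_k\operatorname{tr}(R_kS_k^{-1})\le w_kM_k$, which completes (15).

Finally, (16) consists of the tangent inequalities of the convex functions $W_D(\cdot,Q)$ and $W_U(\cdot,\Sigma)$ at $R$ and $\Omega$. They extend to singular noise by the defining limit. ∎

**Lemma 3.** *Let $R,\Omega\succ0$. The two maxima in (10) have a common value $V(R,\Omega)$. Every $Q\in\mathcal M_D(R,\Omega)$ satisfies $\langle\Omega,Q\rangle=1$ and (14) for some $\gamma>0$. Furthermore, for every $\gamma>0$,*

$$\max_{Q\succeq0}\{W_D(R,Q)-\gamma\langle\Omega,Q\rangle\}=\max_{\Sigma\succeq0}\{W_U(\Omega,\Sigma)-\gamma\langle R,\Sigma\rangle\},\tag{18}$$

*and every maximizer on the left satisfies (14).*

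**Proof.** At $Q\in\mathcal M_D$, the Karush–Kuhn–Tucker conditions provide a $\gamma\ge0$ with

$$\gamma\Omega\succeq\nabla_QW_D,\qquad\langle\gamma\Omega-\nabla_QW_D,Q\rangle=0,\qquad\gamma(\langle\Omega,Q\rangle-1)=0 .$$

The first two imply (14). As the optimal utility is positive, $-\nabla_RW_D$ is positive semidefinite and nonzero. Thus (17) gives $\gamma\langle\Omega,Q\rangle>0$, so $\gamma>0$ and $\langle\Omega,Q\rangle=1$. Lemma 2 now supplies a feasible uplink point with the same utility. The reverse inequality follows by symmetry.

The maxima in (18) exist by (P3). Their first-order conditions give (14) and its uplink version, and Lemma 2 again applies in both directions. ∎

**Lemma 4.** *Let $\mathcal R=\{R\}$ with $R\succ0$. If a schedule $(t_j,Q^j)_j$ has its mean in $\mathcal O^\sharp$, then $C_U\ge\min_jW_D(R,Q^j)$.*

**Proof.** By Lemma 3, $C_U$ is the infimum of $V(R,\Omega)$ over positive definite $\Omega\in\mathcal O$. For each such $\Omega$, some slot satisfies $\langle\Omega,Q^j\rangle\le1$. ∎

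### 5.2. Proof of Theorem 1

*Step 1: all elements of $\mathcal R$ and $\mathcal O$ are positive definite.* For $R,X\succ0$, let

$$\Lambda(R,X)=\max_{Q\succeq0}\{W_D(R,Q)-\langle X,Q\rangle\}.$$

By (P1) and (P3), $\Lambda$ is finite and jointly convex, hence continuous.

Minimize $\gamma+\Lambda(R,\gamma\Omega)$ over $\mathcal R\times\mathcal O\times(0,\infty)$. The objective is at least $\gamma$, and also at least $W_D(R,Q^0/\gamma)-\langle\Omega,Q^0\rangle$. It therefore tends to infinity, uniformly in $(R,\Omega)$, as $\gamma\to\infty$ or $\gamma\to0$. Let $(R^*,\Omega^*,\gamma)$ be a minimizer, and call the minimum $\bar C$.

Near $(R^*,\gamma\Omega^*)$, all maximizers in the definition of $\Lambda$ lie in one compact set, by (P3). We apply Danskin's theorem [18, Proposition B.25]. For a maximum of differentiable convex functions over a compact index set, with values and gradients jointly continuous, it states that the subdifferential is the convex hull of the active gradients.

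By Carathéodory's theorem, every subgradient of $\Lambda$ at $(R^*,\gamma\Omega^*)$ therefore has the form

$$-(\gamma\Sigma^*,Q^*)=-\sum_jt_j(\gamma\Sigma^j,Q^j),$$

a convex combination of at most $1+\sum_k(M_k^2+N_k^2)$ terms. Here $Q^j$ is a maximizer, and $\Sigma^j$ is its image under Lemma 2.

The set of all triples $(R,\gamma'\Omega,\gamma')$ with $R\in\mathcal R$, $\Omega\in\mathcal O$ and $\gamma'>0$ is convex. By optimality, some subgradient satisfies

$$-\gamma\langle\Sigma^*,R-R^*\rangle+\gamma'(1-\langle Q^*,\Omega\rangle)-\gamma(1-\langle Q^*,\Omega^*\rangle)\ge0$$

for all these triples. Varying only $\gamma'$ gives $\langle Q^*,\Omega^*\rangle=1$, and then (15) gives $\langle\Sigma^*,R^*\rangle=1$. Varying only $\Omega$ gives $Q^*\in\mathcal O^\sharp$. Varying only $R$ gives $\Sigma^*\in\mathcal R^\sharp$.

The left inequality of (8) follows from the definition of $\bar C$, and that of (9) follows from (18). The numbers $\rho_j$ of Lemma 2 equal $\bar C-\gamma+2\gamma\langle\Omega^*,Q^j\rangle$, so

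$$0\le\rho_j\le\bar C+2\kappa,\qquad\sum_jt_j\rho_j=\bar C+\gamma.\tag{19}$$

Averaging (16) over the slots gives the right inequalities of (8) and (9).

*Step 2: general admissible sets.* Apply Step 1 to the sets $(1-\epsilon)\mathcal R+\epsilon R^0$ and $(1-\epsilon)\mathcal O+\epsilon\Omega^0$, and mark the resulting objects by $\epsilon$. These sets contain $R^0$ and $\Omega^0$, so the means $Q^*_\epsilon$ and $\Sigma^*_\epsilon$ are bounded. Taking $R=R^0/2$ in (8) gives

$$\bar C_\epsilon+\gamma_\epsilon/2\le W_D(R^0/2,\mu_\epsilon),$$

and the right side is bounded by (P3). Hence $\bar C_\epsilon$, $\gamma_\epsilon$ and, by (19), all $\rho_{j,\epsilon}$ are bounded.

Choose a sequence $\epsilon\to0$ along which the number of slots is constant and these numbers converge, together with $R^*_\epsilon$, $\Omega^*_\epsilon$, $t_{j,\epsilon}$, $t_{j,\epsilon}Q^j_\epsilon$ and $t_{j,\epsilon}\Sigma^j_\epsilon$. We drop the index $\epsilon$ to denote limits.

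Discard the slots whose length tends to zero. In the remaining slots, $Q^j_\epsilon$ and $\Sigma^j_\epsilon$ converge, which defines $\mu$ and $\nu$. Their means satisfy $Q^*\preceq\lim Q^*_\epsilon\in\mathcal O^\sharp$ and $\Sigma^*\preceq\lim\Sigma^*_\epsilon\in\mathcal R^\sharp$, so both schedules are feasible.

The left inequalities of (8) and (9) pass to the limit by lower semicontinuity. In each remaining slot, (16) passes to the limit for positive definite $R',\Omega'$ by continuity, and then holds for singular ones by the defining limit. Since the $\rho_{j,\epsilon}$ are bounded, the identity in (19) survives the removal of slots. Averaging (16) gives the right inequalities again.

Suppose that $\gamma=0$. The right inequality of (8), with $R=tI$ and $t\to\infty$, gives $\bar C\le0$. The left inequality then forces $W_D(R^*,\cdot)=0$, contradicting (P3). So $\gamma>0$.

*Step 3: saddle points and rates.* Average the left inequality of (8) over any feasible schedule $\mu'$, and apply the right inequality to $R\in\mathcal R$. This gives

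$$W_D(R^*,\mu')\le\bar C\le W_D(R,\mu).$$

Thus $(R^*,\mu)$ is a saddle point and $\bar C_D=\bar C$. The uplink follows from (9) in the same way.

It remains to compare the rates. The nonnegative numbers $t_{j,\epsilon}w_kr_k^D(R^*_\epsilon,Q^j_\epsilon)$ sum to $\bar C_\epsilon$, which tends to $\bar C$. In a remaining slot, each has lower limit at least $t_jw_kr_k^D(R^*,Q^j)$. These lower bounds already sum to $W_D(R^*,\mu)=\bar C$, so each number converges to its lower bound. By (15) and the same argument in the uplink, it also converges to $t_jw_kr_k^U(\Omega^*,\Sigma^j)$. ∎

### 5.3. Proof of Theorem 2

*(a)* By symmetry, assume that the sets $\mathcal M_D$ are convex. Suppose first that all elements of $\mathcal R$ and $\mathcal O$ are positive definite. Choose a compact convex set $\mathcal T$ of positive semidefinite tuples that contains every $\mathcal M_D(R,\Omega)$. On $\mathcal R\times\mathcal O\times\mathcal T$, consider the correspondence

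$$(R,\Omega,Q)\mapsto\operatorname*{arg\,min}_{R'\in\mathcal R}W_D(R',Q)\times\operatorname*{arg\,max}_{\Omega'\in\mathcal O}\langle\Omega',Q\rangle\times\mathcal M_D(R,\Omega).$$

Its values are nonempty and convex, and its graph is closed by Berge's maximum theorem. Kakutani's theorem gives a fixed point $(R^*,\Omega^*,Q^*)$.

By Lemma 3, $\langle\Omega^*,Q^*\rangle=1$, so the second component shows that $Q^*\in\mathcal O^\sharp$. Take $\gamma$ from Lemma 3 and $\Sigma^*$ from Lemma 2. The first-order condition for the first component is $\langle\Sigma^*,R\rangle\le\langle\Sigma^*,R^*\rangle=1$ for all $R\in\mathcal R$. Hence $\Sigma^*\in\mathcal R^\sharp$.

Now (11) and its uplink version hold with the middle term $V(R^*,\Omega^*)$. The left inequalities follow from Lemma 3 and (P2). The right ones are (16), with $\rho=V(R^*,\Omega^*)+\gamma$.

For general admissible sets, use the regularized sets of Step 2 above. They lie inside $\mathcal R$ and $\mathcal O$, so the convexity hypothesis holds for them. The bounds, the passage to the limit and the proof that $\gamma>0$ are those of Step 2, with a single slot. As in Step 3, the limiting inequalities give saddle points of both problems with a common value.

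*(b)* Fix $(R,\Omega)\in\mathcal U\times\mathcal V$, and let $\bar Q$ be a convex combination of points of $\mathcal M_D(R,\Omega)$. By Lemma 3, $\langle\Omega,\bar Q\rangle=1$. For small $\epsilon>0$, take

$$\mathcal R=\{R\},\qquad\mathcal O=\{\Omega+\Delta:\ \langle\Delta,\bar Q\rangle=0,\ \langle\Delta,\Delta\rangle\le\epsilon\}\subset\mathcal V .$$

Then $\bar Q\in\mathcal O^\sharp$, so the hypothesis and Lemma 4 give $C_D=C_U\ge V(R,\Omega)$.

Let $Q\in\mathcal O^\sharp$ attain $C_D$. Since $\Omega\in\mathcal O$, it follows that $Q\in\mathcal M_D(R,\Omega)$ and $\langle\Omega,Q\rangle=1$. Testing against $\Omega\pm\Delta$ shows that $Q$ is orthogonal to every $\Delta$ orthogonal to $\bar Q$. So $Q$ is a multiple of $\bar Q$, and the normalization forces $Q=\bar Q$. Thus $\mathcal M_D(R,\Omega)$ is convex. The uplink follows by symmetry.

*(c)* Without cross channels, $W_D$ is concave in $Q$, and (a) applies.

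Otherwise, assume $H_{12}\ne0$. For fixed noise $B$ and the constraint $Q\preceq C$, consider two equally long slots with $Q^1=(2C_1,0,\dots,0)$ and $Q^2=(0,2C_2,0,\dots,0)$. By Lemma 4, it suffices to find $B,C\succ0$ with

$$\max_{0\preceq X\preceq I}W_D(B,C^{1/2}XC^{1/2})<\min_{j=1,2}W_D(B,Q^j).\tag{20}$$

In terms of $P=B^{-1}$,

$$r_k^D=\log\Big|I+P_k\sum_iH_{ki}Q_iH_{ki}^H\Big|-\log\Big|I+P_k\sum_{i\ne k}H_{ki}Q_iH_{ki}^H\Big| .$$

Both sides of (20) therefore extend continuously to all $P,C\succeq0$. It is enough to verify (20) at one such point, since a small perturbation makes $P$ and $C$ positive definite.

Choose vectors $u,v_1,v_2$ for which $u^HH_{11}v_1$, $u^HH_{12}v_2$ and $H_{22}v_2$ are nonzero; generic vectors will do. Let $P_1=\beta uu^H$, and $P_k=I$ for $k>1$. Let $C_k=c_kv_kv_k^H$ for $k=1,2$, and $C_k=0$ for $k>2$. Put

$$s_1=\beta c_1|u^HH_{11}v_1|^2,\qquad s_2=c_2\|H_{22}v_2\|^2,\qquad a=\beta c_2|u^HH_{12}v_2|^2 ,$$

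and choose $c_1,c_2$ so that $w_k\log(1+s_k)=1$ for $k=1,2$. Then $a\to\infty$ as $\beta\to\infty$, while $s_1$ and $s_2$ stay fixed.

The feasible covariances are $Q_1=xC_1$ and $Q_2=yC_2$ with $x,y\in[0,1]$, and

$$W_D\le w_1\log\Big(1+\frac{s_1x}{1+ay}\Big)+w_2\log(1+s_2y).$$

If $y\le a^{-1/2}$, the second term is $O(a^{-1/2})$. Otherwise, the first term is. So the left side of (20) is at most $1+O(a^{-1/2})$. The right side equals $\min_{k=1,2}w_k\log(1+2s_k)>1$, and (20) holds for large $\beta$. ∎

### 5.4. Proof of Theorem 3

The upper bounds come from clipping the transmit covariances at a feasible tuple.

**Lemma 5.** *Let $R\succ0$, $A\succeq0$ and $Q=A^{1/2}XA^{1/2}$, where $X_k\succeq0$ has eigenvalues $\lambda_{k1}\ge\lambda_{k2}\ge\cdots$. Then there is a $\hat Q$ with $0\preceq\hat Q\preceq A$ and*

$$W_D(R,Q)\le W_D(R,\hat Q)+\sum_kw_k\sum_{i\le d_k}\log^+\lambda_{ki}.$$

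**Proof.** Obtain $\hat X$ from $X$ by lowering all eigenvalues above one to one, and put $\hat Q=A^{1/2}\hat XA^{1/2}$. Then $\hat Q\preceq A$ and $\hat Q\preceq Q$, so no interference covariance increases. Let $F=S_k^{-1/2}H_{kk}A_k^{1/2}$, where $S_k$ belongs to $Q$. We have

$$r_k^D(R,Q)=\log|I+X_kF^HF|,\qquad r_k^D(R,\hat Q)\ge\log|I+\hat X_kF^HF| .$$

In an eigenbasis of $X_k$, the expansion in principal minors reads

$$|I+X_kF^HF|=\sum_{\mathcal I\subseteq\{1,\dots,N_k\}}|(F^HF)_{\mathcal I\mathcal I}|\prod_{i\in\mathcal I}\lambda_{ki}.$$

The minors are nonnegative, and they vanish if $\mathcal I$ has more than $d_k$ elements. Clipping therefore divides each nonzero term by at most $\prod_{i\le d_k}\max\{1,\lambda_{ki}\}$. ∎

*(a)* Clearly $C_D\le\bar C_D=\bar C$. Fix a positive definite $R\in\mathcal R$ and a schedule with mean $A\in\mathcal O^\sharp$. The range of $Q_k^j$ lies in that of $A_k$. Hence $Q^j=A^{1/2}X^jA^{1/2}$ for tuples $X^j\succeq0$ with $\sum_jt_j\operatorname{tr}X_k^j=\operatorname{rank}A_k\le N_k$.

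For link $k$, consider the pairs $(j,i)$ with $i\le d_k$ and $\lambda^j_{ki}>1$. Let $x\le d_k$ be the sum of $t_j$ over these pairs. If $x>0$, Jensen's inequality gives

$$\sum_jt_j\sum_{i\le d_k}\log^+\lambda^j_{ki}\le x\log\frac{N_k}x\le g(N_k,d_k).$$

If $x=0$, the sum vanishes. Every clipped tuple lies in $\mathcal O^\sharp$, so Lemma 5 bounds the utility of the schedule by

$$\max_{Q\in\mathcal O^\sharp}W_D(R,Q)+\sum_kw_kg(N_k,d_k).$$

Take the supremum over schedules and then the infimum over $R$. The uplink bound follows by symmetry. Since both bounds refer to the same $\bar C$ by Theorem 1, (12) follows.

*(b)* Let $\Omega$ maximize $\sum_k\log|\Omega_k|$ over $\mathcal O$. This choice is familiar from the entropy of antiblocking pairs [19]. Then $\Omega\succ0$, and the first-order condition says that $A=\Omega^{-1}/n$ lies in $\mathcal O^\sharp$.

Fix a positive definite $R\in\mathcal R$ and a $Q\in\mathcal M_D(R,\Omega)$. Every $\Sigma\in\mathcal R^\sharp$ satisfies $\langle R,\Sigma\rangle\le1$, so Lemma 3 gives

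$$C_U\le V(R,\Omega)=W_D(R,Q).$$

The $n$ eigenvalues of the tuple $X=A^{-1/2}QA^{-1/2}$ sum to $n$. If $\alpha\ge1$ of them exceed one, their logarithms sum to at most $\alpha\log(n/\alpha)$. The loss in Lemma 5 is thus at most $h(n)$. In addition, $Q/n\preceq A$, and $W_D(R,Q)\le nW_D(R,Q/n)$ by (P2). Taking the infimum over $R$ proves both bounds.

*(c)* The upper bounds follow from (a) and (b), because $g$ is nondecreasing in $d$. Appendix B constructs networks that approach them. ∎

## 6. Conclusions and Future Work

For admissible noise sets, time sharing makes the minimax duality exact in every MIMO interference network. Antiblockers take the place of orthogonal subspaces, and the exchange of variables and multipliers holds globally. Without time sharing, the duality depends on the convexity of the single-constraint solution sets, and Theorem 3 gives sharp limits on its failure.

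Several questions remain. The exact worst-case gap for a fixed number of multi-antenna links is open, as is the treatment of constraint sets without a positive definite element. The outer problem of Section 5.2 is convex, but evaluating $\Lambda$ is still a nonconvex maximization, so Theorem 1 does not by itself yield an efficient algorithm.

## Appendix A. Proof of Lemma 1

Let $b=\langle B,B\rangle$. Orthogonality gives $\langle B+Y,B+Y^\perp\rangle=b$ for all $Y\in\mathcal Y$ and $Y^\perp\in\mathcal Y^\perp$. Since both affine spaces contain positive definite tuples, $b>0$ and their positive semidefinite parts are compact. Hence both sets are admissible, and $\mathcal L(B,\mathcal Y)\subseteq b\,\mathcal L(B,\mathcal Y^\perp)^\sharp$.

Conversely, let $\Sigma\succeq0$ lie outside $\mathcal L(B,\mathcal Y)$. The space $\mathcal Y$ is orthogonal to a positive definite tuple, so it meets the positive semidefinite cone only in $0$. The convex set $B+\mathcal Y-\{A:A\succeq0\}$ is therefore closed, and it does not contain $\Sigma$.

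Strict separation gives a nonzero $X\succeq0$, orthogonal to $\mathcal Y$, with $\langle X,\Sigma\rangle>\langle X,B\rangle$. Write $X=\lambda B+Y^\perp$. Pairing $X$ with a positive definite element of $B+\mathcal Y$ shows that $\lambda b>0$. Thus $X/\lambda\in\mathcal L(B,\mathcal Y^\perp)$ and $\langle X/\lambda,\Sigma\rangle>b$, which proves the reverse inclusion. ∎

## Appendix B. Extremal Networks for Theorem 3

Both constructions use unit weights, the fixed downlink noise $B=I$, and the constraint $Q\preceq C=I$. Multiplying $B$ by $t$ and all channels by $\sqrt t$ changes neither $C_D$ nor $C_U$. The equal-norm condition of [1] can therefore be met as well.

### B.1. Single-Antenna Links

The case $n=1$ follows from Theorem 2(a), so let $n\ge2$. The maximum defining $h(n)$ is attained at some $\alpha\le n/2$. Indeed, $\alpha=n$ gives zero. For $n/2<\alpha<n$, the choice $n-\alpha$ is at least as good, because $\log(1/x)/(1-x)$ is decreasing on $(0,1)$.

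Fix any integer $1\le\alpha\le n/2$ and index the links by $\mathbb Z_n$. Two links are *neighbors* if their circular distance is at least $\alpha$. Direct channels have power gain $s$, channels between neighbors have power gain $a$, and all other channels vanish.

A set containing no two neighbors has at most $\alpha$ elements, by Katona's circle argument [20]. If it contains $0$, its other elements lie in the pairs $\{i,i-\alpha\}$ with $1\le i<\alpha$. Each pair consists of neighbors and contributes at most one element.

Call a link *loud* if its power exceeds $a^{-1/2}$. A link that is not loud, or that has a loud neighbor, has rate at most $sa^{-1/2}$. No two of the remaining links are neighbors. Hence

$$C_D\le\alpha\log(1+s)+nsa^{-1/2}.$$

Now use $n$ equally long slots, one for each arc of $\alpha$ consecutive links, and give each link of the arc the power $n/\alpha$. Every link has mean power one, so Lemma 4 gives

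$$C_U\ge\alpha\log(1+sn/\alpha).$$

As $a\to\infty$ and then $s\to\infty$, the difference of these bounds tends to $\alpha\log(n/\alpha)$. For $\alpha=1$, as $a\to\infty$ and then $s\to0$, their ratio tends to $n$. ∎

### B.2. Multi-Antenna Links

Fix integers $1\le p\le q$ and $L\ge1$, and put $x=pd/q$. A *state* is a pair $\sigma=(\sigma_1,\sigma_2)\in\mathbb Z_q\times\mathbb Z_N$. The network has two kinds of links.

*Payload links.* There are $q$ classes, indexed by $\mathbb Z_q$, with $L$ links each. These links receive no interference. Their direct channel is $\sqrt sF$, where $F$ consists of the first $d$ rows of the $N$-point Fourier matrix, followed by $M-d$ zero rows.

In state $\sigma$, a link in one of the classes $\sigma_1+1,\dots,\sigma_1+p$ is *permitted* to use the antennas $\sigma_2+1,\dots,\sigma_2+d$. Links in the other classes have no permitted antennas. Let $E_{k\sigma}$ be the diagonal projector onto the permitted antennas of link $k$. Its average over all states is $(x/N)I$.

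If $E_{k\sigma}\ne0$, the number $f(s)=\log|I+sFE_{k\sigma}F^H|$ does not depend on $k$ or $\sigma$, because a cyclic shift of the columns multiplies $F$ from the left by a diagonal unitary matrix. Any $d$ consecutive columns of $F$ contain an invertible Vandermonde matrix. Therefore

$$f(sN/x)-f(s)\to d\log(N/x)\qquad(s\to\infty).$$

*Control links.* There is one link $(\sigma,l)$ for each state $\sigma$ and each $l\in\mathbb Z_N$. It uses one antenna at each end, with direct power gain $s'$; its other antennas have zero channels. Its receiver hears, with power gain $a$,

- every control link of another state, and
- antenna $l$ of every payload link for which $l$ is not permitted in state $\sigma$.

It hears no other interference. In total there are $K=qL+qN^2$ links. Choose $s'$ so that

$$\log(1+s')\ge qL\log|I+sFF^H|.\tag{21}$$

Let $a\to\infty$ along a sequence on which $C_D$ tends to its upper limit, and on which optimal covariances and their rates converge. If a control link has a positive limiting rate, then its own limiting power is positive, and every antenna that interferes with it has limiting power zero. All such control links thus belong to one state $\sigma$.

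If there are fewer than $N$ of them, (21) bounds the limiting sum rate by $N\log(1+s')$. If there are $N$, each limiting payload covariance vanishes outside its permitted antennas, so $Q_k\preceq E_{k\sigma}$. In both cases,

$$\limsup_{a\to\infty}C_D\le N\log(1+s')+pLf(s).$$

Next, use equally long slots, one per state. In slot $\sigma$, the control links of state $\sigma$ have power one, the other control links are silent, and payload link $k$ uses $(N/x)E_{k\sigma}$. The mean is at most $I$, and no active link receives interference. For every $a$, Lemma 4 gives

$$C_U\ge N\log(1+s')+pLf(sN/x).$$

Letting $s\to\infty$, we find that the supremum of $(C_U-C_D)/K$ is at least

$$\frac{pLd\log(N/x)}{q(L+N^2)}=\frac{L}{L+N^2}\,x\log\frac Nx .$$

Now let $L\to\infty$. The values $x=pd/q$ are dense in $(0,d]$, so the supremum is at least $g(N,d)$. ∎
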